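\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\bfA}{{\bf A}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cT}{{\cal T}}
\newcommand{\RS}{\cS_{\rm RS}}
\newcommand{\Tr}{\mathop{\rm Tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Exact Optimality of Regular LDPC Codes of Large Degree and Rate below 0.557}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Van Mourik, Saad and Kabashima used the replica method to compute the critical noise level of a typical Gallager code, with row weight $K$ and column weight $C$, on the binary symmetric channel. We prove that this level cannot be improved by any amount when the rate $R=1-C/K$ lies in a fixed compact subset of $(0,R^*)$, $R^*\approx0.5577$, and $K$ is a sufficiently large constant. The bound covers all binary linear codes, regular or not, of rate at least $R$ whose parity check matrix has average column weight at most $C$. It follows from an entropy inequality that holds at every block length with no error term. For even $K$ random regular codes attain the bound, so the optimal threshold at this rate and density is determined exactly. Every sequence of codes attaining it is locally the $(K,C)$-regular tree. For the erasure channel we prove the corresponding threshold bound for regular matrices of all degrees.
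\end{abstract}

\maketitle

\section{Introduction}

A code with a sparse parity check matrix cannot reach Shannon's limit, even with optimal decoding~\cite{gallager}. This raises an extremal problem: given the rate and the number of ones in the matrix, how much noise can be corrected, and by which codes?

For {\em typical} regular codes the answer is known. Van Mourik, Saad and Kabashima~\cite{MSK} obtained their critical noise level $p_c$ on the binary symmetric channel (BSC) from the replica symmetric (RS) magnetization enumerator. For even row weight, Montanari proved that the RS formula is a lower bound on the conditional entropy of the random ensemble~\cite{montanari}, and Giurgiu, Macris and Urbanke proved equality at large degrees~\cite{GMU}. The area theorem~\cite{MMU,MMRU} bounds the threshold of locally tree-like graphs. These results leave open whether a designed matrix, with irregular degrees or many short cycles, can exceed $p_c$.

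Less is known for {\em arbitrary} codes. Gallager's bound~\cite{gallager} replaces the entropy of the syndrome by the sum of the entropies of its bits. It was extended to irregular matrices and other channels in~\cite{BKLM,SU} and refined in~\cite{WS}, although the refinement makes no difference on the BSC. To our knowledge it is still the best published bound there, and it lies strictly above $p_c$. An exact optimum is known within the class of cycle codes, where every column has weight two~\cite{DZ,TZ,NZ}.

We show that, for large $K$ and rates in a compact subset of $(0,R^*)$, the RS entropy is a lower bound for every matrix of the given rate and density. Hence $p_c$ cannot be exceeded. A perturbation series truncated at any finite order would leave a gap at fixed $K$. We avoid this by summing the effect of a cycle exactly, with an estimate uniform in its length, and charging every other term to a cycle or to a node of the wrong degree.

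Several of the tools are borrowed. Cluster expansions were applied to LDPC codes in~\cite{KM,MV}, and our convergence proof is Dobrushin's induction~\cite{dobrushin}. Closed disordered chains were studied with replicas in~\cite{WM,LMR}; we treat them with Ruelle's trace formula~\cite{ruelle}. Graph covers were used to prove Bethe lower bounds for ferromagnets and matchings in~\cite{ruozzi,csikvari}.

Section~\ref{sec:frame} fixes the notation and states the entropy inequality. Section~\ref{sec:cluster} sets up the expansion, section~\ref{sec:loop} evaluates a single loop, and section~\ref{sec:general} completes the proof. Section~\ref{sec:bec} treats the erasure channel by a separate argument. The consequences for the critical noise level are in section~\ref{sec:results}.

\section{Sparse codes and the replica symmetric entropy}
\label{sec:frame}

Fix integers $3\le C<K$ and put $R=1-C/K$. A binary matrix $\bfA$ with $M$ columns is {\em admissible} if its rank is at most $CM/K$ and it has at most $CM$ ones. No condition is placed on individual rows or columns. Rows are called checks and columns are called bits. The matrix is $(K,C)$-{\em regular} if all rows have weight $K$ and all columns have weight $C$.

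The noise $\vec n\in\{\pm1\}^M$ has independent components of mean $\theta=1-2p$, and the syndrome has components $z_a=\prod_{i\in a}n_i$. Entropies are in nats, and $h$ is the binary entropy function. The quantity
\begin{equation}
\cS_\bfA(p)=\frac1M H(\vec n\,|\,\vec z)=h(p)-\frac1M H(\vec z)
\label{SA}
\end{equation}
is the entropy per bit of a uniformly chosen codeword given the received word. The RS prediction for a typical regular code is
\begin{equation}
\RS(p)=h(p)+\frac CK\av{\ln\frac{1+\prod_{k=1}^Kx_k}{2}}-C\av{\ln(1+x\hat x)}
+\av{\ln\sum_{n=\pm1}\frac{1+\theta nn^o}{2}\prod_{c=1}^C(1+n\hat x_c)}.
\label{RS}
\end{equation}
All variables here are independent, and $n^o$ is a noise bit. The laws of $x$ and $\hat x$ are the limits of the density evolution
\[
x=\tanh\Big(Fn^o+\sum_{c=1}^{C-1}{\rm atanh}\,\hat x_c\Big),\qquad
\hat x=\prod_{k=1}^{K-1}x_k,\qquad F={\rm atanh}\,\theta,
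\]
started from $\hat x=0$. Expression (\ref{RS}) is the quenched entropy ${\cal Q}_q$ of~\cite{MSK} at $\hat\omega=0$, $\hat m=F$ and $m=m_0(p)=\theta$. The criterion $m_+(p_c)=m_0(p_c)$ of that paper therefore reads $\RS(p_c)=0$.

Define
\[
p^*=\frac12-\frac1{\sqrt6}\approx0.0918,\qquad R^*=1-\frac{h(p^*)}{\ln2}\approx0.5577 .
\]

\begin{theorem}\label{thm:main}
For every compact interval $\cP\subset(p^*,\frac12)$ there is a $K_0$ with the following property. If $K\ge K_0$, $3\le C<K$ and $p\in\cP$, then every admissible matrix, of any length, satisfies
\[
\cS_\bfA(p)\ge\RS(p).
\]
\end{theorem}

In the proof $K$ is large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$, uniformly in $p\in\cP$, in $C$, in the matrix, and in all set sizes and cycle lengths. The letter $\eta$ denotes a bound of the form $K^{O(1)}\theta^{2K}$, whose power of $K$ may increase from line to line. We also put
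\[
u=1-\theta^2,\qquad \kappa=u\,\theta^{2K-2},\qquad \omega=\tfrac14u^2\theta^{2K}.
\]

For a set $S$ of checks let $D(S)=|S|\ln2-H(\vec z_S)$. This entropy deficit is superadditive over disjoint sets. For one check of weight $k$ it equals
\begin{equation}
\phi(k)=\sum_{j\ge1}\frac{\theta^{2jk}}{2j(2j-1)}.
\label{phi}
\end{equation}
If two checks of weight $K$ share $j\ge1$ bits, their syndrome bits have covariance $\kappa_j=\kappa\sum_{i=0}^{j-1}\theta^{-2i}$. By Pinsker's inequality and the $\chi^2$ bound, their mutual information $I_j$ satisfies
\begin{equation}
I_j\ge\tfrac12\kappa_j^2\ge\tfrac12j^2\kappa^2,\qquad I_1\le(1+o(1))\kappa^2 .
\label{pair}
\end{equation}
Let $j_0$ be the least $j$ with $\kappa_j^2\ge4K^3\kappa^2$, and let $b=20j_0$. Then $\theta^{-b}=K^{O(1)}$.

\section{The cluster expansion}
\label{sec:cluster}

In this section all checks have weight $K$ and all bits have degree at most $8K^3$. The graph may be infinite, but sets of checks are finite. Two checks are adjacent if they share a bit. With $\Gamma=8K^4$, a check and its neighbours number at most $\Gamma-1$. We repeatedly use the standard fact that a given check lies in at most $(e\Gamma)^{k-1}$ connected sets of size $k$.

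Let $G_S$ be the Tanner graph formed by the checks of $S$ and all their bits. Let $\beta(S)$ be its cycle rank (edges minus vertices plus components). Call $S$ {\em sparse} if $\beta(U)\le b|U|$ for all $U\subseteq S$. Sets with $\beta(S)\le1$ are sparse.

Write $\partial U$ for the set of bits lying in an odd number of checks of $U$. Fourier inversion gives
\begin{equation}
P(\vec z_S)=2^{-|S|}\sum_{U\subseteq S}\theta^{|\partial U|}\prod_{a\in U}z_a .
\label{fourier}
\end{equation}
A connected $U$ has $(K-1)|U|+1-\beta(U)$ bits and $K|U|$ edges. At least $(K-2)|U|-2\beta(U)$ of its bits therefore have degree one in $G_U$, and these belong to $\partial U$.

Dense sets can have large coefficients in (\ref{fourier}), so we use a trial distribution that omits them. For connected $U$ put $q(U)=\theta^{|\partial U|}$ if $\beta(U)\le b|U|$, and $q(U)=0$ otherwise. Extend $q$ multiplicatively over components, with $q(\emptyset)=1$. Then $q(U)\le\zeta^{|U|}$, where $\zeta=\theta^{K-2-2b}=K^{O(1)}\theta^K$. Define
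\[
\Xi_S(\vec\xi)=\sum_{U\subseteq S}q(U)\prod_{a\in U}\xi_a,\qquad
w(S)=\sum_{V\subseteq S}(-1)^{|S\setminus V|}\av{\ln\Xi_V(\vec z)},
\]
where the average is over the true syndrome. The number $w(S)$ depends only on $G_S$.

\begin{lemma}\label{lem:cluster}
The weights $w(S)$ are well defined and vanish unless $S$ is nonempty and connected. For every $X$,
\begin{equation}
D(X)\ge\sum_{S\subseteq X}w(S),
\label{gibbs}
\end{equation}
with equality if $X$ is sparse. Moreover $|w(S)|\le\eta^{|S|/2}$ for all $S$, and $|w(S)|\le\eta^{|S|}$ for sparse $S$.
\end{lemma}

\begin{pf}
Let $\varrho=(2e^2\Gamma\zeta)^{-1}>1$ and take complex $\xi_a$ with $|\xi_a|\le\varrho$. We show by induction on $|S|$ that $\Xi_S\ne0$ and $|\Xi_S/\Xi_{S\setminus a}-1|\le1/\Gamma$ for $a\in S$. Separating the component containing $a$ gives
\[
\Xi_S=\Xi_{S\setminus a}+\sum_{U\ni a\ {\rm connected}}q(U)\prod_{c\in U}\xi_c\ \Xi_{S\setminus\bar U},
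\]
where $\bar U$ consists of $U$ and its neighbours. By induction,
$|\Xi_{S\setminus\bar U}/\Xi_{S\setminus a}|\le(1-1/\Gamma)^{-(\Gamma-1)|U|}\le e^{|U|}$. Hence
\[
|\Xi_S/\Xi_{S\setminus a}-1|\le\sum_{k\ge1}(e\Gamma)^{k-1}(e\varrho\zeta)^k\le1/\Gamma .
\]
So $\ln\Xi_S$ is analytic on the polydisc, with $|\ln\Xi_S|\le|S|$ and $|\Xi_S|\le2^{|S|}$, and $\Xi_S$ is positive at real points.

It follows that $2^{-|X|}\Xi_X(\vec z)$ is a probability distribution. Gibbs' inequality gives $D(X)\ge\av{\ln\Xi_X(\vec z)}$, which is (\ref{gibbs}) by M\"obius inversion. For sparse $X$ the trial distribution is (\ref{fourier}), so equality holds. Since $\ln\Xi_S$ is additive over components, $w$ vanishes on disconnected sets.

The function $\Phi_S=\sum_{V\subseteq S}(-1)^{|S\setminus V|}\ln\Xi_V$ is bounded by $4^{|S|}$ on the polydisc and vanishes when any $\xi_a$, $a\in S$, is zero. The maximum principle, applied to $\Phi_S/\prod_a\xi_a$, gives $|\Phi_S(\vec z)|\le(4/\varrho)^{|S|}$. This proves the first bound.

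For sparse $S$ we have $w(S)=\Psi(1,\dots,1)$, where
\[
\Psi(\vec\xi)=2^{-|S|}\sum_{\vec z}(\Xi_S\Phi_S)\big((\xi_az_a)_{a\in S}\big).
\]
This function is bounded by $8^{|S|}$, is even in each $\xi_a$, and vanishes at $\xi_a=0$. It is therefore divisible by $\prod_a\xi_a^2$, and $|w(S)|\le(8/\varrho^2)^{|S|}$.
\end{pf}

We next compare a graph with its universal cover. For $a\in X$, fix a lift $\hat a$ in the universal cover of the component of $G_X$ containing $a$, and put
\begin{equation}
d_X(a)=\sum_{U\ni\hat a}\frac{w(U)}{|U|}.
\label{dXa}
\end{equation}
The sum is over connected sets of checks in that tree. Its terms of size $k$ total at most $\eta^k$ in absolute value. Let $d$ be the same sum on the infinite $(K,C)$-regular tree, so that
\begin{equation}
d=\phi(K)+\tfrac12K(C-1)I_1+O(\eta^3).
\label{dexp}
\end{equation}

Let $\hat w(S)$ collect the terms of $\sum_{a\in X}d_X(a)$ in which $U$ projects onto $S$. Such a $U$ lies in a copy of the universal cover of $G_S$, so $\hat w(S)$ depends only on $G_S$. Also $|U|\ge|S|$, so $|\hat w(S)|\le\eta^{|S|}$. With $\delta(S)=w(S)-\hat w(S)$, inequality (\ref{gibbs}) becomes
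\begin{equation}
D(X)\ge\sum_{a\in X}d_X(a)+\sum_{S\subseteq X}\delta(S),
\label{split}
\end{equation}
again with equality for sparse $X$. The weight $\delta(S)$ obeys the bounds of Lemma~\ref{lem:cluster}. It vanishes unless $S$ is connected and $\beta(S)\ge1$.

We shall need one estimate on finite trees with bit degrees at most $C$. The conditional mean $m$ of the root bit, given the syndrome, satisfies the belief propagation recursion
${\rm atanh}\,m=F+\sum_az_a\,{\rm atanh}\prod_{k=1}^{K-1}m_{a,k}$.
Put $\bar\theta=(1+\theta)/2$. Induction from the leaves gives
\begin{equation}
|m|\le\bar\theta,\qquad|m-\theta|\le2K\bar\theta^{K-1}.
\label{bp}
\end{equation}

\begin{lemma}\label{lem:rs}
We have $\RS(p)=h(p)-\frac CK(\ln2-d)$. Both $d$ and its derivative in $p$ are $o(1)$.
\end{lemma}

\begin{pf}
Work on a ball of the regular tree and let its radius grow. The limits are justified by (\ref{bp}) and Lemma~\ref{lem:cluster}. By the chain rule, adding the central check $a$ to all other checks increases $D$ by
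\[
D_1=\Big\langle\ln\Big(1+\prod_{k=1}^Kx_k\Big)\Big\rangle=\av{\ln(1+x\hat x)}=\sum_{U\ni a}w(U).
\]
Similarly, adding the $C$ checks at a central bit $i$ increases $D$ by the last average in (\ref{RS}), which we call $D_2$. Thus $D_2$ is the sum of $w(U)$ over the sets $U$ for which $G_U$ contains $i$.

A connected $U$ in a tree has $(K-1)|U|+1$ bits. Count pairs $(U,i)$, one size at a time, in a finite regular graph of sufficiently large girth. This gives $D_2=\frac CK[(K-1)D_1+d]$, and substitution in (\ref{RS}) proves the identity.

For a tree $U$, the bound on $\Psi$ in Lemma~\ref{lem:cluster} uses only the moduli of the coefficients $q$. It therefore holds for complex $\theta$ in any fixed disc of radius less than one. On that disc $d$ is analytic and uniformly $o(1)$, and Cauchy's estimate bounds its derivative.
\end{pf}

\section{The contribution of a single loop}
\label{sec:loop}

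A {\em ring} is a set $Z$ of $\ell\ge2$ checks such that $G_Z$ has exactly one cycle and this cycle visits every check of $Z$. Attach trees to a ring so as to make the graph $(K,C)$-regular. In the resulting infinite graph define
\[
\Delta_\ell=\sum_{U\supseteq Z}\delta(U).
\]
The essential point of the next lemma is that a single $K_0$ works for all $\ell$.

\begin{lemma}\label{lem:loop}
For $K\ge K_0(\cP)$ and every $\ell\ge2$, we have $\Delta_\ell\ge2\omega^\ell$.
\end{lemma}

\begin{pf}
{\em Reduction to a chain.} Let $X_r$ be the set of checks within distance $r$ of $Z$, and let $\Delta_{\ell,r}=\sum_{U\subseteq X_r}\delta(U)$. Then $|\Delta_{\ell,r}|\le\eta^\ell$, and $\Delta_{\ell,r}\to\Delta_\ell$ as $r\to\infty$. All estimates below are uniform in $r$.

Condition on the syndrome of $X_r\setminus Z$. The bits of $G_Z$ remain independent. Let $\vartheta_i$ be the conditional mean of the bit shared by checks $i$ and $i+1$. Let $t_i$ be the product of the conditional means of the other $K-2$ bits of check $i$. The pairs $(\vartheta_i,t_i)$ are i.i.d., with a law that does not depend on $\ell$. By (\ref{bp}), they always satisfy $\vartheta_i=\theta+o(1)$ and $t_i=(1+o(1))\theta^{K-2}$. Put $t=2\theta^{K-2}$.

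The conditional probability of the syndrome of $Z$ is $2^{-\ell}Y$, where
\[
Y=\Tr({\bf T}_1\cdots{\bf T}_\ell),\qquad
{\bf T}_i=\begin{pmatrix}1&\vartheta_i\\ x_i\vartheta_i&x_i\end{pmatrix},\qquad x_i=t_iz_i .
\]
In the rest of this proof, averages are over the pairs $(\vartheta_i,t_i)$ and over independent {\em uniform} signs $z_i$. Thus $\av Y=1$, and the chain rule gives $D(X_r)=D(X_r\setminus Z)+\av{Y\ln Y}$.

The deficit $D(X_r\setminus Z)$ is proportional to $\ell$. So is $\sum_ad_{X_r}(a)$, because the universal cover is the same periodic tree for all $\ell$. Equality in (\ref{split}) now gives
\begin{equation}
\Delta_{\ell,r}=\av{Y\ln Y}-\ell\gamma_r,
\label{chain}
\end{equation}
with $\gamma_r$ independent of $\ell$.

{\em Trace formula.} A matrix ${\bf T}$ maps the column vector $(1,y)$ to $g(y)\,(1,f(y))$, where
\[
g(y)=1+\vartheta y,\qquad f(y)=x\,\frac{\vartheta+y}{1+\vartheta y}.
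\]
On the closed unit disc, $|f|\le t$ and $\ln g$ is bounded. The product ${\bf T}_1\cdots{\bf T}_\ell$ acts in the same way, with a multiplier $\bar g$ and the map $\bar f=f_1\circ\dots\circ f_\ell$. This map has a unique fixed point $y_*$ in the disc, and $y_*$ is real. The eigenvalues of the product are $\Lambda=\bar g(y_*)>0$ and $\rho\Lambda$, where $\rho=\bar f'(y_*)$. Hence
\[
Y=\Lambda(1+\rho),\qquad|\ln\Lambda|\le2\ell t,\qquad|\rho|\le(2t)^\ell .
\]

On the Hardy space of functions $\psi=\sum_{j\ge0}\psi_jy^j$, with orthonormal basis $y^j$, define
\[
\cL_s\psi=\av{g^s\,\psi\circ f},\qquad\cB\psi=\av{gf'\,\psi\circ f}.
\]
Write $\cL$ and $\cL'$ for $\cL_s$ and its $s$-derivative at $s=1$. The images of $y^j$ under $\cL_s$ and $\cL'$ have norm $O(t^j)$ and vanish for odd $j$. Its image under $\cB$ has norm $O(t^{j+1})$ and vanishes for even $j$. In particular these operators are of trace class. The trace of $\psi\mapsto\bar g^s\,\psi\circ\bar f$ is
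\[
\sum_{j\ge0}\oint\frac{dy}{2\pi i}\frac{\bar g^s\bar f^j}{y^{j+1}}
=\oint\frac{dy}{2\pi i}\frac{\bar g^s}{y-\bar f}=\frac{\Lambda^s}{1-\rho}.
\]
By independence, $\Tr\cL_s^\ell=\av{\Lambda^s/(1-\rho)}$. In the same way, $\Tr\cB^\ell=\av{\Lambda\rho/(1-\rho)}$. Since $Y=\Lambda(1-\rho^2)/(1-\rho)$ has mean one, we also have
\[
\av{\frac{\Lambda\rho^2}{1-\rho}}=\Tr\cL^\ell-1,
\]
and the variable averaged here is nonnegative. Now expand
\[
Y\ln Y=\frac{\Lambda}{1-\rho}\Big[\ln\Lambda+\rho-\rho^2\big(\tfrac12+\ln\Lambda+O(|\rho|)\big)\Big].
\]
Averaging gives
\begin{equation}
\av{Y\ln Y}=\ell\Tr(\cL'\cL^{\ell-1})+\Tr\cB^\ell-\big(\tfrac12+O(\ell t)\big)(\Tr\cL^\ell-1).
\label{YlnY}
\end{equation}

{\em Removing the extensive part.} Let $\Pi_0\psi=\psi_0\av g$ and $\cR=\cL-\Pi_0$. Then $\Pi_0^2=\Pi_0$. Also $\cR\Pi_0=0$, since $\cR$ annihilates $1$ and $y$. As $\|\cR\|=O(t^2)$, we may define $\Pi=\Pi_0(1-\cR)^{-1}$. For $j\ge1$,
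\[
\cL^j=\Pi_0\sum_{i<j}\cR^i+\cR^j=\Pi+(1-\Pi)\cR^j,\qquad\Tr\cL^j=1+\Tr\cR^j .
\]
So (\ref{YlnY}) equals $\ell\Tr(\cL'\Pi)$ plus terms that tend to zero as $\ell\to\infty$. The left side of (\ref{chain}) also tends to zero, which forces $\gamma_r=\Tr(\cL'\Pi)$. With $\cW=\cL'(1-\Pi)$ we obtain
\begin{equation}
\Delta_{\ell,r}=\ell\Tr(\cW\cR^{\ell-1})+\Tr\cB^\ell-\big(\tfrac12+O(\ell t)\big)\Tr\cR^\ell .
\label{three}
\end{equation}

{\em The three traces.} Put $\mu=\av{x^2}=(1+o(1))\theta^{2K-4}$ and $v(y)=(\theta+y)^2/(1+\theta y)$. Up to $o(1)$ in trace norm, the operators $\cR/\mu$, $\cB/\mu$ and $\cW/\mu$ equal the rank one operators
\begin{align*}
\cR_0\psi&=\psi_2\,v, &\Tr\cR_0&=u^2,\\
\cB_0\psi&=\psi_1\,u\,(\theta+y)/(1+\theta y)^2, &\Tr\cB_0&=u(1-2\theta^2),\\
\cW_0\psi&=\psi_2\,[v-\theta^2(1+\theta y)]\ln(1+\theta y), &\Tr\cW_0&=2u\theta^2 .
\end{align*}
The first two follow from the bounds on the images of $y^j$. For the third, use $\cL'\av g=\cL'1=\av{g\ln g}$ and subtract the expansions
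\begin{align*}
\cL'\psi&=\psi_0\,\cL'1+\mu\psi_2\,v\ln(1+\theta y)+o(\mu),\\
\cL'\Pi\psi&=(\psi_0+\mu\theta^2\psi_2)\,\cL'1+o(\mu).
\end{align*}

By perturbation of a simple eigenvalue, $\cR/\mu$ has a real eigenvalue $\lambda=u^2+o(1)$ with spectral projection $\cR_0/u^2+o(1)$. Its part on the complementary spectral subspace has trace norm $o(1)$. Therefore $(\cR/\mu\lambda)^j=\cR_0/u^2+o(1)$ in trace norm, uniformly in $j\ge1$.

Let $\sigma=\theta^2/u$. The condition $p^*<p<\frac12$ says exactly that $0<\sigma<2$. Thus $\cB_0/u^2$ has spectral radius $|1-\sigma|<1$. Integrate the resolvent over a circle of radius strictly between $|1-\sigma|$ and $1$. This gives $\Tr(\cB/\mu\lambda)^\ell=(1-\sigma)^\ell+o(1)$, uniformly in $\ell$. Substituting in (\ref{three}),
\begin{equation}
\Delta_{\ell,r}=(\mu\lambda)^\ell\Big[2\sigma\ell+(1-\sigma)^\ell-\tfrac12+\ell\,o(1)\Big].
\label{loop}
\end{equation}
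For $0\le\sigma\le2$ we have $(1-\sigma)^\ell\ge1-\sigma\ell$. Since $\sigma$ is bounded away from zero on $\cP$, the bracket is at least $\frac12$ for large $K$. Finally $\mu\lambda\ge2\omega$, so $\Delta_{\ell,r}\ge\frac12(2\omega)^\ell\ge2\omega^\ell$.
\end{pf}

\section{Arbitrary matrices}
\label{sec:general}

We now prove Theorem~\ref{thm:main}. Taking disjoint copies of $\bfA$, deleting redundant rows and adding zero rows all leave $\cS_\bfA$ unchanged. We may therefore assume that there are exactly $J=CM/K$ rows, of total weight at most $KJ$. Write $D(\bfA)$ for the deficit of the set of all rows. By (\ref{SA}) and Lemma~\ref{lem:rs},
\begin{equation}
M(\cS_\bfA-\RS)=D(\bfA)-Jd .
\label{goal}
\end{equation}

\subsection{Removing irregular and strongly correlated rows}

For a set $B$ of rows let $\cT(B)=\sum_{a\in B}H(z_a)-H(\vec z_B)$. First remove every row whose weight differs from $K$. Then, as long as possible, remove a nonempty set $B$ of remaining rows with $\cT(B)\ge K^3\kappa^2|B|$. Let $X$ be the set of rows left, and let $N_r=J-|X|$.

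By (\ref{phi}), $\phi$ is decreasing and convex, and its second difference at $K$ is at least $2\omega$. With $\nu=[\phi(K-1)-\phi(K+1)]/2\ge0$, every integer $k\ge0$ thus satisfies
\[
\phi(k)\ge\phi(K)-\nu(k-K)+\omega|k-K| .
\]
The removed rows have total weight at most $KN_r$, and $\omega\ge K^3\kappa^2$. Superadditivity of $D$ gives
\begin{equation}
D(\bfA)\ge N_r[\phi(K)+K^3\kappa^2]+D(X)\ge N_r[d+(K^3-K^2)\kappa^2]+D(X),
\label{step1}
\end{equation}
where the second inequality uses (\ref{pair}) and (\ref{dexp}).

Two rows of $X$ share fewer than $j_0$ bits, since otherwise (\ref{pair}) would allow their removal. We claim also that every bit lies in at most $8K^3$ rows of $X$. Suppose that a set $B\subseteq X$ of $Q=8K^3+1$ rows has a common bit, and put
\[
f=\kappa\sum_{\{a,c\}\subseteq B}(z_a-\theta^K)(z_c-\theta^K).
\]
Then $|f|\le1$, and the mean of $f$ is at least $\kappa^2\binom Q2$. Under the product of the marginals, $f$ has mean zero and variance at most $\kappa^2\binom Q2$. The variational formula for relative entropy and the bound $e^f\le1+f+\frac34f^2$ give
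\[
\cT(B)\ge\tfrac14\kappa^2\binom Q2=K^3\kappa^2Q .
\]
So $B$ could have been removed, which proves the claim. Section~\ref{sec:cluster} therefore applies to $X$, and we bound the two sums in (\ref{split}) in turn.

\subsection{The tree terms}

Let $C_i$ be the number of rows of $X$ containing bit $i$. Call the bit irregular if $C_i\ne C$, and let $N_c$ be the number of irregular bits. We compare $\sum_ad_X(a)$ with $|X|d$ according to the size $k$ of $U$ in (\ref{dXa}).

For $k=1$ the terms agree. For $k=2$, using $\sum_iC_i=K|X|=CM-KN_r$, the difference is
\[
\frac{I_1}2\sum_iC_i(C_i-C)=\frac{I_1}2\Big[\sum_i(C_i-C)^2-CKN_r\Big]
\ge\tfrac14\kappa^2N_c-K^2\kappa^2N_r .
\]
For $k\ge3$ the terms at $a$ agree unless some check within distance $k$ of $a$ contains an irregular bit. There are at most $N_c\Gamma^{k+1}$ such $a$, and each contributes a difference of at most $\eta^k$. Summing over $k$,
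\begin{equation}
\sum_{a\in X}d_X(a)\ge|X|d+(\tfrac14\kappa^2-\eta^3)N_c-K^2\kappa^2N_r .
\label{step2}
\end{equation}

\subsection{The loop terms}

\begin{lemma}\label{lem:graph}
Let $S\subseteq X$ have $k$ checks.

(a) If $k\ge3$ and $\beta(S)\ge2$, then $G_S$ has a cycle with at most $4k/5$ checks.

(b) If $S$ is not sparse, then $G_S$ has a cycle with at most $k/3$ checks.
\end{lemma}

\begin{pf}
(a) The graph contains either two cycles with at most one common vertex, or three internally disjoint paths with the same ends. In the first case, one cycle has at most $(k+1)/2$ checks. In the second, the three cycles together count each end three times and every other vertex twice. One of them thus has at most $\lfloor(2k+2)/3\rfloor$ checks. Both numbers are at most $4k/5$ for $k\ge3$.

(b) Take $U\subseteq S$ with $\beta(U)>20j_0|U|$. Form a multigraph on $U$ by joining, for each bit, the checks containing it by a path. It has at least $\beta(U)$ edges and at most $j_0\binom{|U|}2$, so $|U|\ge42$. Having more than $2|U|$ edges, it contains a subgraph of minimum degree at least three. Hence it has a cycle, possibly a double edge, with at most $2\log_2|U|+2\le|U|/3$ vertices.

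Let $V$ be the vertex set of this cycle. A bit lying in $c\ge1$ checks of $V$ supplies at most $c-1$ of the cycle's $|V|$ edges. So $G_V$ has at least as many edges as vertices, and it contains a cycle.
\end{pf}

Call $Z\subseteq X$ a {\em core} if it is minimal subject to $\beta(Z)\ge1$. By Lemma~\ref{lem:graph}(a), the cores are exactly the rings and the pairs of checks sharing $j\ge3$ bits. Such a pair is sparse, and (\ref{pair}) gives
\begin{equation}
\delta(Z)=I_j-jI_1+O(\eta^3)\ge\kappa^2\ge2\omega^2 .
\label{fat}
\end{equation}

For a ring $Z\subseteq X$, take the cover of its component of $G_X$ that corresponds to the subgroup generated by its cycle. This cover consists of a copy of $G_Z$ with trees attached. Let $\Delta(Z)$ be the sum of $\delta(U)$ over its connected sets $U\supseteq Z$.

The terms of size $k$ in $\Delta(Z)$ and $\Delta_{|Z|}$ agree if $k=|Z|$. They also agree if no check within distance $k$ of $Z$ contains an irregular bit. Each irregular bit affects in this way at most $K^{O(k)}$ rings of size less than $k$. Only sizes $k\ge3$ can differ, so
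\begin{equation}
\sum_{{\rm rings}\ Z}|\Delta(Z)-\Delta_{|Z|}|\le\eta^3N_c .
\label{ringerr}
\end{equation}

A connected $S\subseteq X$ with $\beta(S)=1$ contains exactly one ring $Z$. Its only cycle lifts to a closed cycle in the cover associated with $Z$. Hence exactly one connected $U\supseteq Z$ in that cover projects onto $S$, and $G_U$ is isomorphic to $G_S$. Every other term of $\Delta(Z)$ projects onto a connected set with $\beta\ge2$. Consequently
\begin{equation}
\sum_{S\subseteq X}\delta(S)=\sum_{{\rm rings}\ Z}\Delta(Z)+\sum_{S:\ \beta(S)\ge2}\delta'(S),
\label{regroup}
\end{equation}
where
\[
\delta'(S)=\delta(S)-\sum_{{\rm rings}\ Z\subseteq S}\ \ \sum_{U\supseteq Z\ {\rm projecting\ onto}\ S}\delta(U).
\]
A set $S$ contains at most $2^{|S|}$ rings, and each $U$ in the inner sum is sparse with $|U|\ge|S|$. Thus $\delta'$ also obeys the bounds of Lemma~\ref{lem:cluster}. A pair with $\beta\ge2$ contains no ring, so $\delta'=\delta$ for such a pair, and (\ref{fat}) applies.

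Assign each remaining connected $S$ in the last sum of (\ref{regroup}) to a smallest core that it contains. If this core has $\ell$ checks, Lemma~\ref{lem:graph} gives $|S|\ge5\ell/4$, and $|S|\ge3\ell$ when $S$ is not sparse. The total of $|\delta'(S)|$ assigned to one core is therefore at most
\[
\sum_{k\ge5\ell/4}(e\Gamma\eta)^k+\sum_{k\ge3\ell}(e\Gamma\eta^{1/2})^k
\le\big(K^{O(1)}\theta^{5K/2}\big)^\ell\le\omega^\ell .
\]
Apart from the error (\ref{ringerr}), the core itself contributes at least $2\omega^\ell$, by Lemma~\ref{lem:loop} or by (\ref{fat}). Hence
\begin{equation}
\sum_{S\subseteq X}\delta(S)\ge\sum_{{\rm cores}\ Z}\omega^{|Z|}-\eta^3N_c .
\label{step3}
\end{equation}

Combine (\ref{split}), (\ref{goal}), (\ref{step1}), (\ref{step2}) and (\ref{step3}). Since $\eta^3=o(\kappa^2)$, we obtain
\begin{equation}
M\big(\cS_\bfA(p)-\RS(p)\big)\ \ge\ \tfrac18\kappa^2(N_r+N_c)+\sum_{{\rm cores}\ Z}\omega^{|Z|}\ \ge\ 0 .
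\label{final}
\end{equation}
This proves Theorem~\ref{thm:main}.\hfill$\Box$

\section{The erasure channel - a different argument}
\label{sec:bec}

For regular matrices on the erasure channel, no restriction on the size of the degrees or on the rate is needed. Let $\epsilon$ be the erasure probability, and let $\cS_\bfA(\epsilon)$ be the conditional entropy of the codeword per bit, now measured in bits. Let $x(\epsilon)$ be the largest root in $[0,1]$ of $x=\epsilon[1-(1-x)^{K-1}]^{C-1}$. Put
\[
h_{\rm BP}(\epsilon)=[1-(1-x(\epsilon))^{K-1}]^C .
\]

\begin{theorem}\label{thm:bec}
For all $2\le C<K$, every $(K,C)$-regular matrix and every $\epsilon\in[0,1]$,
\[
\cS_\bfA(\epsilon)\ge1-\frac CK-\int_\epsilon^1h_{\rm BP}(\epsilon')\,d\epsilon' .
\]
\end{theorem}

\begin{pf}
For a set $E$ of bits let $k_\bfA(E)$ be the dimension of the space of codewords supported in $E$. Then $M\cS_\bfA(\epsilon)$ is the mean of $k_\bfA(E)$ over the erased set $E$. The function $k_\bfA$ is supermodular, being $|E|$ minus the rank of the columns in $E$.

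Split the ones of $\bfA$ in any way as $\bfA=\bfA_1+\bfA_2$, and consider the double cover
\[
\tilde\bfA=\begin{pmatrix}\bfA_1&\bfA_2\\ \bfA_2&\bfA_1\end{pmatrix}.
\]
One bit at a time, replace the independent erasures of its two copies by a common erasure of probability $\epsilon$. Each replacement changes the mean of $k_{\tilde\bfA}$ by $\epsilon(1-\epsilon)$ times an averaged mixed second difference. By supermodularity, the mean does not decrease.

Now suppose that both copies of a set $E$ are erased. The map $(c_1,c_2)\mapsto c_1+c_2$ sends codewords of $\tilde\bfA$ supported there to codewords of $\bfA$ supported in $E$. Its kernel consists of the pairs $(c,c)$ with $c$ such a codeword. So the dimension is at most $2k_\bfA(E)$. We conclude that $\cS_{\tilde\bfA}(\epsilon)\le\cS_\bfA(\epsilon)$.

Repeated double covers reach any girth, by the following argument from~\cite{csikvari}. Covers do not reduce the girth. A uniformly random double cover has on average as many cycles of the minimal length as the base graph, while the trivial cover has twice as many. Some cover therefore has strictly fewer.

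It thus suffices to prove the bound in the limit of large girth, where the area argument of~\cite{MMU} applies. The derivative of $\cS_\bfA$ is the average probability that a bit is not determined by the other received bits. This is at most the failure probability of $r$ rounds of belief propagation. At large girth that probability is given by density evolution, and it decreases to $h_{\rm BP}$ as $r\to\infty$. Integrate from $\epsilon$ to $1$ and use $\cS_\bfA(1)\ge1-C/K$.
\end{pf}

For example, no sequence of $(6,3)$-regular codes has erasure threshold above $0.48815\ldots$, which is the threshold of the random ensemble~\cite{MMU}. The bound for arbitrary matrices in~\cite{SU} gives $0.4913$.

\section{Optimal critical noise level - results}
\label{sec:results}

We return to the BSC. Fix a compact subset of $(0,R^*)$, and choose $\cP\subset(p^*,\frac12)$ to contain the corresponding Shannon noise levels in its interior. Let $R=1-C/K$ lie in this subset. By Lemma~\ref{lem:rs}, for large $K$ the function $\RS$ is strictly increasing on $\cP$ and has a unique zero $p_c$ there. This is the critical noise level of~\cite{MSK}. From now on $K$ and $C$ are fixed, and limits refer to $M\to\infty$.

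\begin{theorem}\label{thm:threshold}
Let $R=1-C/K$ lie in a fixed compact subset of $(0,R^*)$, and let $K$ be sufficiently large.

(i) For $p_c<p\le\frac12$, every admissible code under every decoder has codeword bit error rate at least a positive constant depending only on $K$, $C$ and $p$.

(ii) Suppose that a sequence of admissible codes has vanishing codeword bit error rate for every $p<p_c$. Then, for every $r$, all but $o(M)$ bits have the same neighbourhood of radius $r$ as a bit of the $(K,C)$-regular tree.

(iii) If $K$ is even, random $(K,C)$ codes from the configuration model have vanishing block error probability under maximum likelihood decoding for every $p<p_c$.

Thus, for even $K$, the highest critical noise level of admissible codes is exactly $p_c$.
\end{theorem}

\begin{pf}
(i) The entropy $\cS_\bfA$ is nondecreasing in $p$, by channel degradation. Theorem~\ref{thm:main} therefore bounds it below by a positive constant for each $p>p_c$. By Fano's inequality, the bit error rate $P_b$ satisfies $h(P_b)\ge\cS_\bfA(p)$.

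(ii) Fano's inequality gives $\cS_\bfA(p)\to0$ for $p<p_c$. The syndrome entropy is nondecreasing in $p$, so (\ref{SA}) gives $\cS_\bfA(p_c)\le\cS_\bfA(p)+h(p_c)-h(p)$. Hence $\cS_\bfA(p_c)\to0$.

By (\ref{final}) at $p=p_c$, both $N_r$ and $N_c$ are $o(M)$, as is the number of cores of each fixed size. The rows of $X$ then carry $CM-o(M)$ ones, so all other rows together carry $o(M)$. The graph $G_X$ has bounded degrees, and the checks of any cycle contain a core. Only $o(M)$ bits are therefore within distance $r$ of a discarded row, an irregular bit, or a cycle of length at most $2r$.

(iii) This follows from known results. We use Theorem~7 and Lemma~8 of~\cite{GMU} (arXiv numbering). They apply when $K$ is even and the channel entropy exceeds $\sqrt2\,e^{1/4}K^{-1/4}$ bits. They state that the limit of the ensemble average of $\cS_\bfA$, if positive, equals the RS functional at the forward density evolution fixed point. That value is (\ref{RS}), which is negative for $p'\in\cP$ with $p'<p_c$. The limit is therefore zero at such $p'$. Repeated edges cancel modulo two, so these codes are admissible. With high probability they have linear minimum distance~\cite{gallager,RU}.

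Given $p<p_c$, choose such a $p'>p$. If maximum likelihood decoding fails at $p$, then at least half the bits in the support of some nonzero codeword are flipped. Flip each unflipped bit with probability $\alpha=(p'-p)/(1-p)$, which produces noise of level $p'$. With high probability, a fraction at least $\frac12+\frac\alpha4$ of that support is now flipped. The true noise then has exponentially small posterior probability. Since the mean of $-\ln P(\vec n\,|\,\vec z)$ at $p'$ is $o(M)$, this event has vanishing probability.
\end{pf}

By Lemma~\ref{lem:rs} and (\ref{dexp}), the optimal level solves
\[
h(p_c)=(1-R)\big[\ln2-\phi(K)-\tfrac12K(C-1)I_1-\cdots\big],
\]
where the series is the absolutely convergent sum over subtrees defining $d$. Stopping after $\phi(K)$ gives the bound of~\cite{gallager,BKLM,SU}. By (\ref{pair}), that bound exceeds $p_c$ by an amount of order $K^2\theta^{4K}$, and Theorem~\ref{thm:threshold} removes the whole of this excess.

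\section{Conclusions}

At large degrees and rates in a compact subset of $(0,R^*)$, the critical noise level computed in~\cite{MSK} for typical codes bounds all linear codes of the same rate and density. For even $K$ it is the exact optimum. Inequality (\ref{final}) gives the reason: irregular degrees and short cycles each carry a positive entropy cost.

The constant $K_0$ has not been estimated, so the BSC theorems do not cover the small degrees tabulated in~\cite{MSK}; the erasure theorem does. The restriction $p>p^*$ enters only in Lemma~\ref{lem:loop}. For $p<p^*$ we have $\sigma>2$, and the leading expression in (\ref{loop}) is negative for long odd rings. We make no optimality claim at those noise levels.

\begin{thebibliography}{99}
\bibitem{gallager} R.~G. Gallager, {\em Low-Density Parity-Check Codes} (MIT Press, 1963).
\bibitem{MSK} J. van Mourik, D. Saad and Y. Kabashima, Critical noise levels for LDPC decoding, arXiv:cond-mat/0203159.
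\bibitem{montanari} A. Montanari, Tight bounds for LDPC and LDGM codes under MAP decoding, IEEE Trans. Inf. Theory {\bf 51}, 3221 (2005).
\bibitem{GMU} A. Giurgiu, N. Macris and R. Urbanke, Spatial coupling as a proof technique and three applications, IEEE Trans. Inf. Theory {\bf 62} (2016); arXiv:1301.5676.
\bibitem{MMU} C. M\'easson, A. Montanari and R. Urbanke, Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, IEEE Trans. Inf. Theory {\bf 54} (2008).
\bibitem{MMRU} C. M\'easson, A. Montanari, T. Richardson and R. Urbanke, The generalized area theorem and some of its consequences, IEEE Trans. Inf. Theory {\bf 55} (2009).
\bibitem{BKLM} D. Burshtein, M. Krivelevich, S. Litsyn and G. Miller, Upper bounds on the rate of LDPC codes, IEEE Trans. Inf. Theory {\bf 48} (2002).
\bibitem{SU} I. Sason and R. Urbanke, Parity-check density versus performance of binary linear block codes over memoryless symmetric channels, IEEE Trans. Inf. Theory {\bf 49} (2003).
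\bibitem{WS} G. Wiechman and I. Sason, Improved bounds on the parity-check density and achievable rates of binary linear block codes with applications to LDPC codes, arXiv:cs/0505057.
\bibitem{DZ} L. Decreusefond and G. Z\'emor, On the error-correcting capabilities of cycle codes of graphs, Combin. Probab. Comput. {\bf 6} (1997).
\bibitem{TZ} J.-P. Tillich and G. Z\'emor, Optimal cycle codes constructed from Ramanujan graphs, SIAM J. Discrete Math. {\bf 10} (1997).
\bibitem{NZ} P. Nelson and S.~H.~M. van Zwam, The maximum-likelihood decoding threshold for graphic codes, arXiv:1504.05225.
\bibitem{KM} S. Kudekar and N. Macris, Decay of correlations for sparse graph error correcting codes, arXiv:0903.1842.
\bibitem{MV} N. Macris and M. Vuffray, Beyond the Bethe free energy of LDPC codes via polymer expansions, arXiv:1202.2774.
\bibitem{dobrushin} R.~L. Dobrushin, Estimates of semi-invariants for the Ising model at low temperatures, Amer. Math. Soc. Transl. Ser. 2, {\bf 177} (1996).
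\bibitem{WM} M. Weigt and R. Monasson, Replica structure of one-dimensional disordered Ising models, Europhys. Lett. {\bf 36} (1996).
\bibitem{LMR} C. Lucibello, F. Morone and T. Rizzo, One-dimensional disordered Ising models by replica and cavity methods, Phys. Rev. E {\bf 90}, 012140 (2014).
\bibitem{ruelle} D. Ruelle, Zeta-functions for expanding maps and Anosov flows, Invent. Math. {\bf 34} (1976).
\bibitem{ruozzi} N. Ruozzi, The Bethe partition function of log-supermodular graphical models, in {\em Advances in Neural Information Processing Systems} {\bf 25} (2012).
\bibitem{csikvari} P. Csikv\'ari, Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems, J. Eur. Math. Soc. {\bf 19} (2017).
\bibitem{RU} T. Richardson and R. Urbanke, {\em Modern Coding Theory} (Cambridge University Press, 2008).
\end{thebibliography}

\end{document}
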